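# The degree needed by polynomial log-range updates in bearings-only tracking at small parallax

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian prior in Log-Polar Coordinates (LPC), every moment of the target state after an instant ownship turn is known in closed form. This invites replacing the linear Kalman update by a polynomial one. We determine what that can achieve when the parallax $a$, the ratio of ownship displacement to range, is small. Take a constant-velocity target, any ownship trajectory with $a\le 1/2$, and $m$ bearings with independent Gaussian errors of standard deviation $\sigma$. For every estimator that is a polynomial of degree $K$ in the bearings, we bound the mean square log-range error in terms of $\tau=K\sqrt a\,\log(2+m/\sigma^2)$. As $\tau\to0$, the lower bound tends to an explicit positive floor. For large $\tau$, it is $\exp\{-(2/v+o(1))\log^2\tau\}$, where $v$ is the prior variance of log-range given the other three coordinates. When those coordinates are known, we construct a manoeuvre that attains both bounds as $a\to0$, so the logarithm in $\tau$ cannot be removed. In the same example, a linear estimate of inverse range is already consistent.

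## I. Introduction

An ownship on a straight course cannot find the range of a constant-velocity target from bearings alone. It must turn, and the tracker must then convert the resulting deflection of the bearings into a range estimate. We ask how complicated this conversion has to be.

Two standard choices of state are Modified Polar Coordinates (MPC) [1], which contain inverse range, and Log-Polar Coordinates (LPC) [2], which contain log-range. Xiourouppa, Mikhin, Humphries and Maclean [3] found all moments of a Gaussian LPC state after an instant turn. Their filter, the CFE-UKF, propagates the first two moments and monitors the next two. They point to the higher moments as a basis for further extensions.

The established way to use higher moments in a Kalman Filter is the polynomial update [4]–[6], in which an estimator of degree $K$ is computed from moments up to order $2K$. Alghamdi and Calmon [7] proved that its error converges to the Bayes error as $K\to\infty$ whenever the measurement has a moment-generating function. Noisy bearings have one.

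For a lognormal measurement, convergence fails because polynomials are not dense [8], [9]. Carron [10], studying the Fisher information of cosmological fields, computed exactly how well they approximate the logarithm. His formula supplies the floor used below. It does not apply directly to bearings, which are bounded functions of the state.

Our main result, Theorem 1, is that polynomial updates from actual bearings nevertheless cannot go appreciably below this floor until their degree is of order $a^{-1/2}/\log(2+m/\sigma^2)$. It holds for instant and gradual manoeuvres, even with exact moments, and it also limits the decay of the error beyond that degree. It concerns estimators that are polynomial in the bearings, and does not cover filters whose gains depend on earlier measurements.

Section II sets out the model and Section III proves the lower bounds. Section IV shows that they are attained at small parallax when the pre-manoeuvre bearing and rates are known. Section V concludes.

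## II. Polynomial Updates in Passive Bearings-Only Tracking

### A. Bearings After a Manoeuvre

At time zero, let the state $[\beta,\dot\beta,\dot\rho,\rho]$ be Gaussian with positive definite covariance $\Sigma$. Here $\beta$ is bearing and $\rho=\log r$ is log-range. Write $\boldsymbol o=[\beta,\dot\beta,\dot\rho]$ for the part observable on a straight leg. Given $\boldsymbol o$, the log-range is Gaussian with some mean $\log\bar r$ and with variance $v=1/(\Sigma^{-1})_{\rho\rho}$. Define
$$
X=\log\bar r-\rho\sim\mathcal N(0,v),\qquad S=e^X=\bar r/r .
$$
Both variables are independent of $\boldsymbol o$.

Represent positions as complex numbers, North plus $i$ times East, and put $u=\dot\rho+i\dot\beta$. Let $w(t)$ be the displacement of the ownship from its original straight course. A constant-velocity target has relative position
$$
re^{i\beta}(1+tu)-w(t)=re^{i\beta}(1+tu)\bigl(1+\gamma(t)S\bigr),\qquad
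\gamma(t)=-\frac{w(t)e^{-i\beta}}{\bar r\,(1+tu)} .
$$
Bearings are measured at times $t_1,\dots,t_m$. We take each true bearing on the branch nearest to its no-manoeuvre value, which depends only on $\boldsymbol o$. Subtracting that value leaves
$$
Y_j=y_j(S)+\sigma\xi_j,\qquad y_j(s)=\operatorname{Arg}(1+\gamma_js),\qquad \gamma_j=\gamma(t_j). \tag{1}
$$
The $\xi_j$ are standard Gaussians, independent of each other and of the state. We call $a=\max_j|\gamma_j|$ the *parallax*.

### B. Polynomial Updates

Unless stated otherwise, we condition on $\boldsymbol o$, so the $\gamma_j$ are constants. With $\|Z\|^2=\mathbb E[Z^2]$, the least error of an update of degree $K$ is
$$
\mathcal E_K=\min_{\deg p\le K}\|X-p(Y_1,\dots,Y_m)\|^2, \tag{2}
$$
where $p$ ranges over real polynomials and $\deg$ is total degree. The coefficients may depend on $\boldsymbol o$ in any way. The average of $\mathcal E_K$ over $\boldsymbol o$ is therefore also a lower bound for polynomial updates that do not know $\boldsymbol o$.

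Throughout, $c$ and $C$ denote positive constants that depend only on $v$ and may change between lines.

### C. The Floor for an Instant Turn

An instant turn has $w(t)=t\dot w$, and changes the rates to $u^+=u-\dot we^{-i\beta}S/\bar r$. Suppose for a moment that $\dot w\ne0$ and that $u^+$ is measured exactly. Given $\boldsymbol o$, polynomials in the new rates are polynomials in $S$. The best error at degree $K$ is then
$$
D_K=\min_{\deg p\le K}\|X-p(S)\|^2,\qquad\text{with limit}\qquad D=\lim_{K\to\infty}D_K .
$$

**Proposition 1** (Lognormal floor, after Carron [10]). With $q=e^{-v}$,
$$
D_K=v-v^2\sum_{n=1}^K\frac{q^n}{1-q^n}\prod_{j=1}^{n-1}(1-q^j). \tag{3}
$$
Moreover, $D>\max(0,v-1)$ and $D_K-D\le Cq^K$.

A short proof is included in the Appendix. Table I evaluates (3) for the initialisation $v=\log(1+(\delta r)^2)$ used in [3], where $\delta r$ is the relative range error.

| $\delta r$ | $v$ | $D_1$ | $D_2$ | $D$ |
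|---|---|---|---|---|
| 1 | 0.693 | 0.213 | 0.133 | 0.087 |
| 2 | 1.609 | 0.962 | 0.876 | 0.856 |
| 3 | 2.303 | 1.713 | 1.665 | 1.660 |

*Table I. Mean square log-range error of polynomial updates from exact post-turn rates. The Bayes error is zero.*

We now return to the measurements (1) that a sensor actually provides.

## III. Lower Bounds for the Log-Range Error

### A. The Bound for Arbitrary Manoeuvres

**Theorem 1** (Degree lower bound). In model (1), let $0<a\le1/2$, $\sigma>0$ and $m,K\ge1$. Put
$$
\tau=K\sqrt a\,\log\!\left(2+\frac m{\sigma^2}\right),\qquad \tau_+=\max(\tau,1).
$$
Then
$$
\mathcal E_K\ge D-C\tau^{1/4} \tag{4}
$$
and
$$
\mathcal E_K\ge c\,\tau_+^{-C}\exp\!\left(-\frac2v\log^2\tau_+\right). \tag{5}
$$

The proof continues the mean of the estimator, as a function of inverse range, to a large complex disc. The following definition records the property we use.

Call a measurable function $g:(0,\infty)\to\mathbb R$ *$\tau$-regular* if $\|g(S)\|^2\le v$ and there is $R\ge1$ such that

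- $M:=\tau\sqrt R\ge2$, and
- on $(0,R]$, $g$ agrees with a function that is analytic near the disc $|s|\le R$ and bounded on that disc by $e^M$.

We write $g$ for the extension too. Its Taylor coefficients are real. Regularity is preserved when $\tau$ increases, and a polynomial with $\|g(S)\|^2\le v$ is $\tau$-regular for every $\tau>0$.

We first prove both bounds for regular functions. The tool is a local version of the Poisson majorisation that is classical in weighted polynomial approximation [11].

**Lemma 1** (Half-disc estimate). Let $F$ be analytic in $H=\{|\zeta|<\sqrt R,\ \operatorname{Im}\zeta>0\}$, continuous on $\overline H\setminus\{0\}$, and $O(\log^2|\zeta|)$ at zero. Suppose $U=\log(1+|F|^2)$ is at most $B$ on the circular arc. Then, for $\zeta\in H$,
$$
U(\zeta)\le\int_{-\sqrt R}^{\sqrt R}\frac{\operatorname{Im}\zeta}{\pi|x-\zeta|^2}\,U(x)\,dx+\frac{2B|\zeta|}{\sqrt R}. \tag{6}
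$$

*Proof.* The function $U$ is subharmonic. The integral is non-negative and harmonic, and has boundary values $U$ on the open diameter, away from zero. The harmonic measure of the arc is
$$
\frac2\pi\arg\frac{\sqrt R+\zeta}{\sqrt R-\zeta}\le\frac{2|\zeta|}{\sqrt R}.
$$
The extended maximum principle gives (6). It applies because $U$ is bounded near the two corners and is $o(\log(1/|\zeta|))$ at zero. ∎

### B. Persistence of the Floor

The next lemma shows that the bound $e^M$ has no effect on the growth of $g$ inside radius $\tau^{-2}$.

**Lemma 2** (Growth of regular functions). If $g$ is $\tau$-regular and $0<\lambda\le\tau^{-2}$, then
$$
\frac1{2\pi}\int_0^{2\pi}|g(\lambda e^{i\phi})|\,d\phi\le C\exp\!\left(\frac{\log^2\lambda}{4v}\right). \tag{7}
$$

*Proof.* Apply Lemma 1 to
$$
F(\zeta)=\lambda^{1/4}\zeta^{-1/2}\exp\!\left(-\frac{(\log\zeta-i\pi/2)^2}{v}\right)g(\zeta^2).
$$
The modulus of the exponential factor lies between $\exp(-\log^2|\zeta|/v)$ and $e^{\pi^2/(4v)}$ times that value. Substituting $\zeta^2=e^x$ on each half of the diameter gives
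$$
\int_{-\sqrt R}^{\sqrt R}|F|^2\le C\sqrt\lambda\,\|g(S)\|^2\le C\sqrt\lambda .
$$
Since $\lambda\le R/M^2$, we have $|F|\le Ce^M$ on the arc, so we may take $B=2M+C$.

Let $\zeta=\sqrt\lambda e^{i\theta}$ with $0<\theta<\pi$. The last term of (6) is at most $2B/M\le C$. The Poisson kernel is at most $1/(\pi\sqrt\lambda\sin\theta)$, so Jensen's inequality bounds the integral in (6) by $\log(1+C/\sin\theta)$. Hence $|F(\zeta)|\le C(\sin\theta)^{-1/2}$, and
$$
|g(\lambda e^{2i\theta})|\le C(\sin\theta)^{-1/2}\exp\!\left(\frac{\log^2\lambda}{4v}\right).
$$
Integration over $\theta$ proves (7). ∎

**Proposition 2** (Small $\tau$). If $g$ is $\tau$-regular, then $\|X-g(S)\|^2\ge D-C\tau^{1/4}$.

*Proof.* Put $N=\lfloor v^{-1}\log(1/\tau)\rfloor$. We may assume that $N$ exceeds a constant depending on $v$, since otherwise the claim holds by enlarging $C$.

The variables $e_n=e^{-n^2v}S^n$ have norm one. Write the Taylor series of $g$ as $\sum_n c_ne^{-n^2v}s^n$. Cauchy's formula and (7), with $\lambda=e^{2nv}$, give
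$$
|c_n|\le C\qquad(0\le n\le N). \tag{8}
$$
Thus $G=\sum_{n<N}c_ne_n$ has norm at most $CN$. Cauchy's formula for the remainder, with $\lambda=e^{2Nv}$, gives
$$
|g(S)-G|\le Ce_N\qquad\text{when } S\le \tfrac12e^{2Nv}. \tag{9}
$$
For large $N$, this region contains the event $A=\{X\le5Nv/3\}$.

Weighting the law of $X$ by $e_n^2$ shifts its mean to $2nv$. The Gaussian tail bound therefore yields
$$
\|e_N\mathbf 1_A\|\le e^{-N^2v/36},\qquad
\|e_n\mathbf 1_{A^c}\|\le e^{-N^2v/36}\quad(n\le2N/3). \tag{10}
$$

Let $\Pi_k$ be the orthogonal projection onto polynomials in $S$ of degree at most $k$, and let $\Pi$ be the projection onto the closure of all polynomials in $S$. The residual $h=X-\Pi X$ satisfies
$$
\|h\|^2=\mathbb E[Xh]=D,\qquad \mathbb E[Gh]=0.
$$

Take $k=\lfloor2N/3\rfloor$. The polynomial $\Pi_kX$ has norm at most $\sqrt v$, so it is regular and its coefficients also obey (8). By (10) and Proposition 1,
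$$
\|h\mathbf 1_{A^c}\|\le\|X\mathbf 1_{A^c}\|+CNe^{-N^2v/36}+\sqrt{D_k-D}\le Ce^{-Nv/3}.
$$
Split the expectation over $A$ and $A^c$, and apply the Cauchy–Schwarz inequality with (9) and (10):
$$
|\mathbb E[g(S)h]|=|\mathbb E[(g(S)-G)h]|\le Ce^{-N^2v/36}+CNe^{-Nv/3}\le C\tau^{1/4}.
$$
The claim follows from
$$
\|X-g(S)\|^2\ge2\,\mathbb E[(X-g(S))h]-\|h\|^2=D-2\,\mathbb E[g(S)h].\qquad∎
$$

### C. Decay Beyond the Floor

For large $\tau$ we use a different obstruction. Passing once around the origin changes the logarithm by $2\pi i$, but leaves $g$ unchanged.

**Proposition 3** (Large $\tau$). If $g$ is $\tau$-regular with $\tau\ge1$, then
$$
\|X-g(S)\|^2\ge c\,\tau^{-C}\exp\!\left(-\frac2v\log^2\tau\right).
$$

*Proof.* Let $\delta=\|X-g(S)\|^2$, which is positive because $g$ is bounded near zero. Put
$$
L=2\log(4\tau),\qquad \eta=\delta\, e^{L^2/(2v)}.
$$
It suffices to show that $\log(1/\eta)\le CL$, and we may assume $\eta\le1$. Apply Lemma 1 at $\zeta_0=i/(4\tau)$ to
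$$
F(\zeta)=\eta^{-1/2}\left[\bigl(g(\zeta^2)-2\log\zeta+i\pi\bigr)^2+\pi^2\right].
$$
At $\zeta_0$, the quantity being squared is the real number $g(-e^{-L})+L$. Therefore $U(\zeta_0)\ge\log(1/\eta)$.

On the arc, $\log R\le\sqrt R\le M$, so we may take $B=\log(1/\eta)+4M+C$. Since $M\ge2$, the last term of (6) is
$$
\frac B{2M}\le\frac14\log\frac1\eta+C .
$$

On the diameter, substitute $\zeta^2=e^{t-L}$. The Poisson measure of the two halves together becomes a restriction of $\kappa(t)\,dt$, where $\kappa(t)=1/(2\pi\cosh(t/2))$. Define
$$
\Delta(t)=g(e^{t-L})-(t-L),\qquad \psi(t)=\frac{L|t|}v+\frac{t^2}{2v}.
$$
On both halves, $|F|^2=\Delta^2(\Delta^2+4\pi^2)/\eta$. As $\eta\le1$,
$$
U\le\log(4\pi^2)+2\log(1+\Delta^2/\eta)\le C+2\psi+2\Delta^2e^{-\psi}/\eta .
$$
We have $\int\psi\kappa\le CL$. Also $(t-L)^2/(2v)\le L^2/(2v)+\psi(t)$, so
$$
\int\Delta^2e^{-\psi}\kappa\,dt\le Ce^{L^2/(2v)}\delta=C\eta .
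$$
The integral in (6) is thus at most $CL$. Combining the three estimates gives $\tfrac34\log(1/\eta)\le CL$. ∎

### D. From Bearings to Regular Functions

*Proof of Theorem 1.* Let $p$ attain (2). As $p(\boldsymbol Y)$ is an orthogonal projection of $X$, we have $\|p(\boldsymbol Y)\|^2\le v$. Define
$$
P(\boldsymbol y)=\mathbb E[p(\boldsymbol y+\sigma\boldsymbol\xi)],\qquad g(s)=P(\boldsymbol y(s)). \tag{11}
$$
Then $P$ has degree at most $K$, and $g(S)=\mathbb E[p(\boldsymbol Y)\mid S]$. By Jensen's inequality,
$$
\|g(S)\|^2\le v,\qquad \mathcal E_K\ge\|X-g(S)\|^2.
$$

Take $R=1/(2a)$. Each bearing extends analytically to the disc $|s|\le R$ as
$$
y_j(s)=\frac{\log(1+\gamma_js)-\log(1+\bar\gamma_js)}{2i},\qquad |y_j(s)|\le\log2. \tag{12}
$$

Since $\mathbb P(S\le1)=1/2$, some $s_0\in(0,1]$ satisfies $\mathbb E[p(\boldsymbol y(s_0)+\sigma\boldsymbol\xi)^2]\le2v$. Expand this polynomial of $\boldsymbol\xi$ in orthonormal Hermite polynomials. Its coefficients $b_{\boldsymbol k}$ satisfy $\sum b_{\boldsymbol k}^2\le2v$. The identity $\mathbb E[\mathrm{He}_n(\xi+\omega)]=\omega^n$ gives, for $\boldsymbol\omega\in\mathbb C^m$,
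$$
P(\boldsymbol y(s_0)+\sigma\boldsymbol\omega)=\sum_{|\boldsymbol k|\le K}b_{\boldsymbol k}\frac{\boldsymbol\omega^{\boldsymbol k}}{\sqrt{\boldsymbol k!}} .
$$
By the Cauchy–Schwarz inequality, the squared modulus of this sum is at most
$$
2v\sum_{n\le K}\frac{|\boldsymbol\omega|^{2n}}{n!}\le2v(1+|\boldsymbol\omega|^2)^K .
$$
Choose $\boldsymbol\omega=(\boldsymbol y(s)-\boldsymbol y(s_0))/\sigma$. By (12), $|\boldsymbol\omega|^2\le2m/\sigma^2$, and so
$$
|g(s)|\le\sqrt{2v}\,(1+2m/\sigma^2)^{K/2}\qquad(|s|\le R).
$$
Hence $g$ is $C\tau$-regular. Proposition 2 gives (4), and Proposition 3, applied with parameter $C\tau_+$, gives (5). ∎

## IV. Sharpness and Applications to Tracking

### A. Two Manoeuvres That Attain the Threshold

We keep $v$ fixed and $\boldsymbol o$ known, and let $a\to0$ with $K=K(a)\ge1$.

- **Scenario A (one bearing).** Take $m=1$ and $\gamma_1=ae^{i\alpha}$, with $\alpha\in(0,\pi)$ fixed and $0\le\sigma=o(a)$. A single instant turn realises this scenario. Put $\tau_*=K\sqrt a$. Here constants may also depend on $\alpha$.
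- **Scenario B (a circle of bearings).** Take $m=\lceil3\log(1/a)\rceil$, $\gamma_j=\frac a3(2+e^{2\pi ij/m})$ and $\sigma=a^2$. Straight legs between the corresponding displacements $w(t_j)$ realise this scenario. Put $\tau_*=\tau\sim4K\sqrt a\log(1/a)$.

**Theorem 2** (Sharp threshold). In either scenario, as $a\to0$:

1. $\mathcal E_K\to0$ if and only if $\tau_*\to\infty$.
2. If $K\to\infty$ and $\tau_*\to0$, then $\mathcal E_K\to D$.
3. If $\tau_*\to\tau_0\in[100,\infty)$, then
$$
c\,\tau_0^{-C}e^{-\frac2v\log^2\tau_0}\le\liminf\mathcal E_K\le\limsup\mathcal E_K\le Ce^{-\frac2v(\log\tau_0-3\log\log\tau_0)^2}.
$$

Scenario B shows that the floor $D$, the exponent $2/v$ and the logarithmic factor in Theorem 1 cannot be improved in general. The upper bounds come from one construction, which uses standard properties of the Chebyshev polynomials $T_n$ [12].

**Lemma 3** (Chebyshev update). Let $b\to0$. Suppose $z=z_b$ maps $(0,\infty)$ into $[0,1]$, with $z(s)\le Cbs$ and $z(s)/b\to s$ for every $s$. Let $Z$ satisfy
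$$
|Z-z(S)|\le\epsilon b(1+|\xi|),
$$
where $\epsilon\to0$ and $\xi$ is standard Gaussian. If $n\sqrt b\to\theta\in(0,\infty)$, then for each $L>0$ there are polynomials $p$ of degree at most $n$ with
$$
\limsup\|X-p(Z)\|\le2\sqrt v\exp(-2\theta e^{-L/2})+\sqrt v\,e^{-L^2/(4v)}. \tag{13}
$$

*Proof.* Put $\ell=be^{-L}$ and define
$$
f(t)=\frac{T_n\!\left(\frac{1+\ell-2t}{1-\ell}\right)}{T_n\!\left(\frac{1+\ell}{1-\ell}\right)},\qquad
p(t)=\int_b^t\frac{1-f(x)}x\,dx .
$$
Since $f(0)=1$, the function $p$ is a polynomial of degree at most $n$. We have $|f|\le1$ on $[0,1]$ and $|f|\le2e^{-2n\sqrt\ell}$ on $[\ell,1]$.

Markov's inequality gives $|f'|\le2n^2$ on $[0,1]$, and hence $|p'|\le2n^2$ there. By the extremal growth property of $T_n$, at distance $x$ from this interval
$$
|p'|\le2n^2T_n(1+2x)\le2n^2e^{2n\sqrt x}.
$$
It follows that
$$
|p(Z)-p(z(S))|\le2n^2b\,\epsilon(1+|\xi|)\,e^{2n\sqrt{b\epsilon(1+|\xi|)}},
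$$
which tends to zero in $L^2$.

Let $X_b=\min(X,\log(1/b))$. Then $X_b\to X$ in $L^2$, and
$$
|p(z(S))-p(be^{X_b})|\le2n^2b\,\bigl|z(S)/b-e^{X_b}\bigr|
$$
tends to zero in $L^2$ by dominated convergence. Finally,
$$
|X_b-p(be^{X_b})|=\left|\int_0^{X_b}f(be^x)\,dx\right|\le2e^{-2n\sqrt\ell}|X|+\max(-X-L,0).
$$
The last term has squared norm at most $ve^{-L^2/(2v)}$, which proves (13). ∎

*Proof of Theorem 2.* We begin with the lower bounds. In Scenario B they follow from Theorem 1.

In Scenario A, use $P$ and $g$ from (11), where $P$ now has one variable. As $s$ runs over $[1/a,2/a]$, the bearing $y_1(s)$ sweeps an interval $I$ that depends only on $\alpha$. The density of $y_1(S)$ on $I$ is at least $c\exp(-\log^2(2/a)/(2v))$. Since $\|g(S)\|^2\le v$,
$$
\int_IP^2\le C\exp\!\left(\frac{\log^2(2/a)}{2v}\right).
$$
The orthonormal Legendre polynomial of degree $n$ for $I$ is bounded by $C^{n+1}$ on the complex unit disc. Expanding $P$ in these polynomials and using (12), we find
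$$
\log|g(s)|\le C\bigl(K+\log^2(2/a)\bigr)\qquad(|s|\le1/(2a)).
$$
Thus $g$ is regular with parameter $C\tau_*+o(1)$, and Propositions 2 and 3 apply. In both scenarios we obtain the lower bounds in claims 2 and 3. We also obtain necessity in claim 1, because the error stays away from zero along any subsequence on which $\tau_*$ is bounded.

For the upper bounds, we construct a statistic $Z$ that is *linear* in the bearings and satisfies the hypotheses of Lemma 3.

In Scenario A, take $Z=Y_1/\alpha$, $z=y_1/\alpha$ and $b=a\sin\alpha/\alpha$. The hypotheses follow from $0<y_1<\alpha$, from $\sigma=o(a)$, and from
$$
y_1'(s)=\frac{a\sin\alpha}{|1+\gamma_1s|^2}\le\frac a{\sin\alpha}.
$$

In Scenario B, put $\phi_j=2\pi j/m$, $d=\lfloor\frac14\log(1/a)\rfloor$ and $t=2as/(3+2as)\in(0,1)$. Then
$$
y_j(s)=\operatorname{Arg}\!\left(1+\tfrac t2e^{i\phi_j}\right)=\sum_{n\ge1}\frac{(-1)^{n-1}}n\left(\frac t2\right)^n\sin n\phi_j .
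$$
A discrete sine transform therefore extracts powers of $t$. For $1\le k\le d$, let
$$
V_k=(-1)^{k-1}k\,2^k\,\frac2m\sum_{j=1}^mY_j\sin k\phi_j .
$$
Only terms with $n\equiv\pm k\pmod m$ survive. Apart from $n=k$, these have $n\ge m-d$. So, at $s=S$, the statistic $V_k$ differs from $t^k$ by a term of size at most $2d\,4^d2^{-m}$, plus Gaussian noise of standard deviation at most $d\,2^d\sigma$.

Now define
$$
z(s)=\frac{1-T_d(1-2t)}2=\sum_{k=1}^dz_kt^k,\qquad Z=\sum_{k=1}^dz_kV_k,\qquad b=\frac{2ad^2}3 .
$$
Since $z=\sin^2(d\arcsin\sqrt t)$, we have $0\le z(s)\le\min(1,bs)$ and $z(s)/b\to s$. The coefficients $z_k$ alternate in sign, so $\sum|z_k|\le T_d(3)\le6^d$. Using $24^d\le a^{-4/5}$ and $2^{-m}\le a^2=\sigma$, we obtain
$$
|Z-z(S)|\le2d\,a^{6/5}(1+|\xi|)
$$
for a standard Gaussian $\xi$. The factor $2d\,a^{6/5}$ is $o(b)$, as required.

In both scenarios, $K\sqrt b/\tau_*$ tends to a positive constant. For claim 3, apply (13) with $n=K$ and $e^{L/2}=\tau_0/\log^3\tau_0$. The first term of (13) is at most $Ce^{-c\log^3\tau_0}$, which is bounded by a constant multiple of the second. Squaring gives the upper bound.

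Sufficiency in claim 1 follows because $\mathcal E_K$ is non-increasing in $K$ and $\tau_0$ is arbitrary. Lastly, $Z/b\to S$ in every $L^p$ with $p<\infty$. If $K\to\infty$, this gives $\limsup\mathcal E_K\le D_k$ for each fixed $k$, which completes claim 2. ∎

### B. Consequences for an Instant Turn

Theorem 1 also gives an unconditional statement for the manoeuvre of [3].

**Corollary 1** (Unknown bearing and rates). Fix a non-degenerate Gaussian LPC prior and an instant turn at time zero. Take $m$ bearings of a constant-velocity target during $(0,T]$, with independent Gaussian errors of standard deviation $\sigma>0$. Let $T\to0$, with $K$, $m$ and $\sigma$ allowed to vary so that $K\sqrt T\log(2+m/\sigma^2)\to0$. Then every estimate of the log-range at the turn that is a polynomial of degree at most $K$ in the bearings has mean square error at least $D-o(1)$.

*Proof.* For each $\boldsymbol o$, we have $a=O(T)$, so $\tau\to0$. Apply (4) and Fatou's lemma. ∎

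Better sensors do little to offset a low degree. By (4), when $a\le1/2$, an error of $D/2$ requires
$$
2+\frac m{\sigma^2}\ge\exp\!\left(\frac c{K\sqrt a}\right).
$$
This applies in particular to the quadratic update, which uses moments up to fourth order.

The difficulty comes from the choice of fourth coordinate. In both scenarios of Theorem 2, the linear statistic $Z/b$ converges to $S=\bar r/r$ in mean square. With the same prior and the same data, degree one suffices for the MPC coordinate, whereas the LPC coordinate needs a degree that diverges.

## V. Conclusions and Future Work

For a Gaussian LPC prior, a constant-velocity target and Gaussian bearing noise, we have bounded what higher moments can deliver through a polynomial update. At small parallax, the log-range error cannot fall appreciably below the lognormal floor until $K\sqrt a\log(2+m/\sigma^2)$ is of order one. When the pre-manoeuvre bearing and rates are known, an explicit manoeuvre attains this threshold and the leading exponent of the subsequent decay.

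The results matter most for wide range priors, since $D\le D_1\le v^2/2$. The proofs use the Gaussian tail of log-range down to ranges comparable with the ownship displacement. We have not evaluated the constants, and Theorem 1 does not cover legs long enough to give $a>1/2$.

Two questions remain open. For many precise bearings after a single instant turn, we do not know whether the logarithmic saving of Scenario B is available. It would also be useful to have comparable bounds for filters with data-dependent gains, including the sequential UKF and CFE-UKF.

## Appendix: Proof of Proposition 1

For a polynomial $p$, define $\tilde p(e^t)=\mathbb E[p(e^{X+t})]$. This multiplies the $n$th coefficient by $e^{n^2v/2}$, so it preserves degree. Completing the square gives
$$
\mathbb E[\varphi(X)S^k]=e^{k^2v/2}\,\mathbb E[\varphi(X+kv)]. \tag{14}
$$
Hence $X-p(S)$ is orthogonal to $1,S,\dots,S^K$ exactly when $\tilde p$ interpolates the logarithm at $1,Q,\dots,Q^K$, where $Q=e^v$. For this $p$, Gaussian integration by parts gives
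$$
D_K=\mathbb E[X(X-p(S))]=v\bigl(1-\tilde p'(1)\bigr).
$$

Let $d_n$ be the divided difference of the logarithm at $1,Q,\dots,Q^n$. Then $d_1=v/(Q-1)$. Since $\log(Qx)-\log x$ is constant,
$$
d_n=-d_{n-1}\frac{1-q^{n-1}}{Q^n-1}\qquad(n\ge2).
$$
Newton's interpolation formula now yields
$$
\tilde p'(1)=\sum_{n=1}^Kd_n\prod_{j=1}^{n-1}(1-Q^j)=v\sum_{n=1}^K\frac{\prod_{j=1}^{n-1}(1-q^j)}{Q^n-1},
$$
which proves (3).

Successive terms of this series have ratio at most $q$. Therefore $D_K-D\le Cq^K$, and
$$
v-D\le\frac{v^2q}{(1-q)^2}=\left(\frac{v/2}{\sinh(v/2)}\right)^2<1 .
$$
Finally, by (14), the function $\sin(2\pi X/v)$ of Stieltjes [8] is orthogonal to every power of $S$. Its inner product with $X$ is $2\pi e^{-2\pi^2/v}\ne0$, so $D>0$. ∎
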